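\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\setlist{nosep}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sd}{\mathbb{S}^d}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\act}{\varphi}
\DeclareMathOperator{\gap}{gap}

\title{Tails Suffice: A Short Proof of the\\ RKHS Characterization of Neural Kernels}
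\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Infinitely wide fully connected networks are described by the neural tangent
kernel (NTK) and the neural network Gaussian process (NNGP) kernel. Holzmüller
and Schölpple determined the RKHSs of both kernels on the sphere for activations
that are smooth away from zero. We give a short, elementary proof of their
theorem, covering all depths, bias conventions and degrees of smoothness. The
kernels are power series with nonnegative coefficients, and it is enough to know
the tail sums of these coefficients up to constant factors. No asymptotic
expansion of the kernels is needed. One polynomial sub-case of the theorem is
misstated in the original, and we prove its correct form. The argument also
extends to finitely many non-smooth points at arbitrary locations.
\end{abstract}

\section{INTRODUCTION}

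Which functions a wide neural network learns easily depends on its activation
function. In the kernel regime, this dependence can be made precise. The network
at initialization is a Gaussian process whose covariance is the NNGP kernel, and
its training is governed by the NTK \citep{daniely,jacot,lee}. The question then
becomes one about the reproducing kernel Hilbert spaces (RKHSs) of two explicit
kernels.

For deep ReLU networks on the sphere, it was answered by \citet{chen} and
\citet{bietti}. \citet{hs} answered it for activations whose only non-smooth
point is zero: typically, the RKHS is a Sobolev space whose order is set by the
first derivative of the activation that jumps. Theirs is the only proof in this
generality that we know of. It expands the kernels, with all their derivatives,
at both endpoints of $[-1,1]$, propagates these expansions through the layers,
rules out cancellation between the endpoints, and applies a theorem of
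\citet{bietti}.

\paragraph{Contribution}
We give a new proof of this result, stated below as Theorem~\ref{thm:main}. For
a power series $f=\sum_n f_nt^n$ with $f_n\ge0$, we only track the order of
magnitude of the \emph{tail} $\sum_{n\ge x}f_n$. This simplifies every stage:
\begin{itemize}
\item The activation enters through one integration-by-parts identity. Reference
activations and their mixed terms are not needed.
\item A moment inequality for sums of independent random variables takes the
place of the calculus of endpoint expansions.
\item An estimate for binomial coefficients gives the decay and the positivity
of the eigenvalues. The theorem of \citet{bietti} is not used.
\item Nonnegative terms cannot cancel, so a single inequality handles even and
odd eigenvalues for both kernels, with or without biases.
\end{itemize}
Beyond the standard facts recalled in Section~\ref{sec:prelim}, the proof uses
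only textbook tools such as Stirling's formula and the weak law of large numbers.

Section~\ref{sec:main} states the theorem, and Section~\ref{sec:sketch} outlines
the argument, which Appendices~\ref{app:notation}--\ref{app:kernels} carry out
in full. Section~\ref{sec:ext} treats non-smooth points other than zero. Earlier
work is discussed in Section~\ref{sec:related}.

\section{PRELIMINARIES}\label{sec:prelim}

Let $d\ge1$, and equip the unit sphere $\Sd\subset\R^{d+1}$ with the uniform
probability measure. For $r\in\{0,1\}$, we write
$f^{[r]}(x):=\frac12(f(x)+(-1)^rf(-x))$ for the even and odd parts of a function
$f$. All congruences are modulo $2$.

\paragraph{Dual activations}
Let $(h_n)_{n\ge0}$ be the orthonormal Hermite basis of $L_2(\calN(0,1))$, and
let $a_n(\psi):=\langle\psi,h_n\rangle$. If $U,V$ are jointly Gaussian with mean
$0$, variance $1$ and correlation $t$, then the \emph{dual activation} of
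$\psi\in L_2(\calN(0,1))$ is \citep{daniely}
\begin{equation}\label{eq:dual}
\widehat\psi(t):=\E[\psi(U)\psi(V)]=\sum_{n\ge0}a_n(\psi)^2t^n .
\end{equation}
Since $h_n$ has degree $n$ and the parity of $n$, the dual of $\psi^{[r]}$ is
$\widehat\psi^{[r]}$. For the same reason, $\widehat\psi$ is a polynomial of
degree $m$ if and only if $\psi$ agrees with one almost everywhere.

\paragraph{Neural kernels}
Consider a fully connected network with $L\ge2$ layers and activation $\act$ in
the neural tangent parametrization. Its standard Gaussian weights are multiplied
by $\sigma_w>0$ and, after the first layer, divided by the square root of the
fan-in. Its biases are drawn from $\calN(0,\sigma_i^2)$ and multiplied by
$\sigma_b$, where $\sigma_b,\sigma_i\ge0$. A bias thus contributes
$b_K:=\sigma_b^2\sigma_i^2$ to covariances and $b_T:=\sigma_b^2$ to inner
products of parameter gradients. Put $w:=\sigma_w^2$. At inputs $z,z'\in\Sd$
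with $t=\langle z,z'\rangle$, the NNGP kernel $K_L(t)$ and the NTK $T_L(t)$ are
given by
\begin{equation}\label{eq:rec}
\begin{aligned}
K_1(t)&=b_K+wt, &\qquad K_{j+1}&=b_K+w\,g_j\circ G_j,\\
T_1(t)&=b_T+wt, & T_{j+1}&=b_T+w\,g_j\circ G_j+w\,T_j\cdot(\dot g_j\circ G_j).
\end{aligned}
\end{equation}
Here $\alpha_j:=K_j(1)$ and $G_j:=K_j/\alpha_j$, while $g_j$ and $\dot g_j$ are
the duals of $\act(\sqrt{\alpha_j}\,\cdot)$ and $\act'(\sqrt{\alpha_j}\,\cdot)$.
These are the usual infinite-width recursions \citep{jacot,lee,yang}, in the
conventions of \citet{hs}, and we take them as the definition of the kernels.
For the nonzero activations considered below, all $\alpha_j$ are positive.

\paragraph{Dot-product kernels on the sphere}
The integral operator of a continuous kernel $f(\langle z,z'\rangle)$ acts on
the spherical harmonics of degree $l$ as multiplication by some $\mu_l\ge0$. Let
$\Pi_l$ be the orthogonal projection onto these harmonics. By Mercer's theorem,
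the RKHS consists of the functions $F$ with $\Pi_lF=0$ whenever $\mu_l=0$ and
with finite squared norm $\sum_{l:\mu_l>0}\mu_l^{-1}\|\Pi_lF\|_{L_2}^2$. The
Sobolev space $H^p(\Sd)$ has the squared norm
$\sum_l(l+1)^{2p}\|\Pi_lF\|_{L_2}^2$; see \citet{hubbert}. We write $\cong$ for
equality of spaces with equivalent norms. The space $\calP_M$ of polynomials of
degree at most $M$ on $\Sd$ is spanned by the harmonics of degrees $l\le M$.

\section{THE STRUCTURE OF NEURAL KERNELS}\label{sec:main}

We work with the same class of activations as \citet{hs}.

\begin{definition}[Admissible functions and their smoothness]\label{def:adm}
A function $\psi:\R\to\R$ is \emph{admissible} if it is $C^\infty$ on
$\R\setminus\{0\}$, each $|\psi^{(k)}(x)|$ with $k\ge0$ is bounded there by a
polynomial in $|x|$, and $\psi(0)$ is the mean of the one-sided limits
$\psi(0\pm)$. Its \emph{smoothness} is the least $k\in\N_0$ for which the jump
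$\Delta_k(\psi):=\psi^{(k)}(0+)-\psi^{(k)}(0-)$ is nonzero, or $\infty$ if there
is no such $k$.
\end{definition}

The one-sided limits exist because the next derivative is bounded near zero. We
extend derivatives to zero by the same averaging, so they are admissible too.
Admissible functions that agree almost everywhere are equal.

Let $\calF_0$ and $\calF_1$ be the even and the odd functions on $\Sd$. To treat
both kernels at once, let $(\kappa_j,b)$ stand for $(K_j,b_K)$ in the NNGP case
and for $(T_j,b_T)$ in the NTK case.

\begin{theorem}[Main result of \citealp{hs}; see Remark~\ref{rem:poly}]
\label{thm:main}
Let $\act\ne0$ be admissible with smoothness $s$, where $s\ge1$ in the NTK case.
Let $\calH=\calH_\act$ be the RKHS of $\kappa_L$ on $\Sd$. For $s<\infty$, put
\[
\beta:=\begin{cases}
2^{1-L}&\text{for the NNGP with }s=0,\\
s+1/2&\text{for the NNGP with }s\ge1,\\
s-1/2&\text{for the NTK.}
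\end{cases}
\]
Consider the following cases.
\begin{enumerate}[i)]
\item $b>0$, or $L\ge3$ and $\act$ is neither even nor odd. Let $\calF$ be the
set of all functions on $\Sd$.
\item $b=0$ and $\act$ is even or odd. Let $\calF$ be $\calF_0$ or $\calF_1$,
respectively.
\item $b=0$ and $L=2$.
\end{enumerate}
In cases i) and ii), the following hold.
\begin{enumerate}[a)]
\item If $s<\infty$, then $\calH\cong H^{d/2+\beta}(\Sd)\cap\calF$.
\item If $s=\infty$ and $\act$ is not a polynomial, then
$\calH\subset H^p(\Sd)\cap\calF$ for every $p\in\R$, and $\calH$ contains every
polynomial in $\calF$.
\item If $\act$ is a polynomial of degree $m$ and $M:=m^{L-1}$, then
$\calH\cong\calP_M\cap\calF$, except in case i) with $b=0$. In that case, with
$r\equiv m$ and $\delta:=|\deg\act^{[0]}-\deg\act^{[1]}|$,
\begin{equation}\label{eq:corrected}
\calH\cong(\calP_M\cap\calF_r)\oplus(\calP_{M-\delta}\cap\calF_{1-r}).
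\end{equation}
\end{enumerate}
In case iii), $\calH_\act\cong\calH_{\act^{[0]}}\oplus\calH_{\act^{[1]}}$. A
summand is $\{0\}$ if its activation vanishes. Otherwise it is described by
case ii), using the smoothness of that activation.
\end{theorem}

\begin{remark}[The polynomial sub-case]\label{rem:poly}
The main theorem of \citet{hs} has $\calP_M$ in place of \eqref{eq:corrected}.
The two agree exactly when $\delta=1$. To see that the change is necessary, take
$\act(x)=1+x^3$, $b=0$ and $L=3$. The exponents occurring in $g_1$ and $g_2$ are
$0,1,3$, so those in $K_3$ are sums of at most three of these numbers. None is
even and at least $8$, so $\mu_8=0$ although $M=9$. The eigenvalue table in the
appendix of \citet{hs} agrees with \eqref{eq:corrected}; only its summary in the
main theorem is affected. All other assertions are unchanged.
\end{remark}

\section{PROOF SKETCH FOR THE MAIN THEOREM}\label{sec:sketch}

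By \eqref{eq:dual}, every function in \eqref{eq:rec} is a power series with
nonnegative coefficients. Say that such a series has \emph{order} $\gamma$ if
its tail $\sum_{n\ge x}f_n$ is comparable to $x^{-\gamma}$.

Integration by parts shows that $g_j$ has order $s+1/2$ and that $\dot g_j$ has
order $s-1/2$ (Lemma~\ref{lem:dual}). A sum or product inherits the smaller of
the two orders (Lemma~\ref{lem:prod}). A composition is the generating function
of a sum with a random number of terms, and non-integer orders $\theta$ and
$\gamma$ combine to $\min\{\theta,\gamma,\theta\gamma\}$
(Lemma~\ref{lem:comp} gives the bounds we need). Thus depth has no effect on the
order when $s\ge1$, whereas each further layer halves it when $s=0$. This
explains the three values of $\beta$.

The monomial $t^n$ contributes about $n^{-d/2}$ to the eigenvalues $\mu_l$ with
$l\equiv n$ and $l\le\sqrt n$, and rapidly less to higher ones. Hence $\mu_l$ is
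comparable to $l^{-d}$ times the tail at $l^2$ of the part of $\kappa_L$ with
the parity of $l$ (Lemma~\ref{lem:eig}). Order $\beta$ therefore gives the
Sobolev rate $l^{-d-2\beta}$.

It remains to see that both parities carry the full tail in case i).
Coefficientwise, $\kappa_L$ dominates a product $\kappa_{L-1}\cdot q$ in which
$q$ already has order $\beta$. In case i), $\kappa_{L-1}$ contains an even and
an odd monomial. Multiplication by these two places a copy of each coefficient
of $q$ in each parity class.

\section{EXTENSION TO OTHER NON-SMOOTH POINTS}\label{sec:ext}

\citet{hs} conjecture that similar results hold when the non-smooth point is not
zero. In our proof, its location matters only in Lemma~\ref{lem:dual}. Adapting
that lemma gives the following result, which covers ReLU6 and the hard tanh, for
example.

\begin{proposition}[Finitely many non-smooth points]\label{prop:ext}
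Theorem~\ref{thm:main} remains true if $\{0\}$ is replaced by an arbitrary
finite set in Definition~\ref{def:adm}, and the smoothness is the least $k$ for
which the $k$-th derivative jumps at some point of this set.
\end{proposition}

The proof is in Appendix~\ref{app:ext}.

\section{RELATED WORK}\label{sec:related}

\paragraph{RKHSs of neural kernels}
\citet{geifman20} bounded the eigenvalues of the deep ReLU NTK from below by
showing that the operations in its recursion cannot speed up their decay. Our
lower bounds use positivity in the same spirit. \citet{chen} obtained the
matching upper bound from Maclaurin coefficients, which they estimated by complex
singularity analysis. \citet{bietti} derived eigenvalue asymptotics from
endpoint expansions, and \citet{hs} extended this method to the activations
considered here. The statement of Theorem~\ref{thm:main} and the symmetry
observations in Step~1 of its proof are due to the latter authors.

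\paragraph{Power series and eigenvalues}
The expansion \eqref{eq:dual} was brought to this subject by \citet{daniely}.
\citet{panigrahi} used Hermite coefficients of activations with a jump in some
derivative to bound smallest eigenvalues. The formula for the eigenvalues of a
monomial, which we rederive, is known \citep{azevedo}.
\citet[Theorem~3.2]{geifman22} and \citet[Corollary~4.7]{murray} convert
polynomial decay of individual coefficients into eigenvalue decay, and these are
the closest predecessors of Lemma~\ref{lem:eig}. \citet{murray} point out that
the decay of individual coefficients is hard to determine beyond two layers.
Passing to tails avoids this difficulty.

\paragraph{Random sums}
\citet{liang} identified compositional kernels with generating functions of
branching processes, and we use their interpretation. Tails of random sums are a
classical topic; see \citet{fay} and \citet{denisov} for exact asymptotics.
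Lemma~\ref{lem:comp} is a crude version of such results, proved by the standard
device of truncation.

\section{CONCLUSION}

The RKHS characterization of neural kernels follows from bounds on tails of
nonnegative series, and these bounds pass through the layer recursion by
elementary inequalities.

\paragraph{Possible extensions}
Lemmas~\ref{lem:prod} and~\ref{lem:comp} do not refer to the architecture, so
they are available for other kernels built from sums, products and compositions.
Our estimates discard the leading constants of the eigenvalues, which endpoint
expansions can supply but Theorem~\ref{thm:main} does not require. Like the
original proof, they do not identify the exact RKHS for smooth non-polynomial
activations.

\begin{thebibliography}{99}
\small
\bibitem[Azevedo and Menegatto(2015)]{azevedo}
D.~Azevedo and V.~A. Menegatto. Eigenvalues of dot-product kernels on the
sphere. \emph{Proceeding Series of the Brazilian Society of Computational and
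Applied Mathematics}, 3, 2015.

\bibitem[Bietti and Bach(2021)]{bietti}
A.~Bietti and F.~Bach. Deep equals shallow for ReLU networks in kernel regimes.
\emph{ICLR}, 2021. arXiv:2009.14397.

\bibitem[Chen and Xu(2021)]{chen}
L.~Chen and S.~Xu. Deep neural tangent kernel and Laplace kernel have the same
RKHS. \emph{ICLR}, 2021. arXiv:2009.10683.

\bibitem[Daniely et~al.(2016)]{daniely}
A.~Daniely, R.~Frostig, and Y.~Singer. Toward deeper understanding of neural
networks: The power of initialization and a dual view on expressivity.
\emph{NeurIPS}, 2016.

\bibitem[Denisov et~al.(2010)]{denisov}
D.~Denisov, S.~Foss, and D.~Korshunov. Asymptotics of randomly stopped sums in
the presence of heavy tails. \emph{Bernoulli}, 16, 2010. arXiv:0808.3697.

\bibitem[Fa{\"y} et~al.(2006)]{fay}
G.~Fa{\"y}, B.~Gonz\'alez-Ar\'evalo, T.~Mikosch, and G.~Samorodnitsky. Modeling
teletraffic arrivals by a Poisson cluster process. \emph{Queueing Systems}, 54,
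2006.

\bibitem[Geifman et~al.(2020)]{geifman20}
A.~Geifman, A.~Yadav, Y.~Kasten, M.~Galun, D.~Jacobs, and R.~Basri. On the
similarity between the Laplace and neural tangent kernels. \emph{NeurIPS}, 2020.
arXiv:2007.01580.

\bibitem[Geifman et~al.(2022)]{geifman22}
A.~Geifman, M.~Galun, D.~Jacobs, and R.~Basri. On the spectral bias of
convolutional neural tangent and Gaussian process kernels. \emph{NeurIPS}, 2022.
arXiv:2203.09255.

\bibitem[Holzm{\"u}ller and Sch{\"o}lpple(2026)]{hs}
D.~Holzm{\"u}ller and M.~D. Sch{\"o}lpple. Beyond ReLU: How activations affect
neural kernels and random wide networks. \emph{AISTATS}, 2026. arXiv:2506.22429.

\bibitem[Hubbert et~al.(2023)]{hubbert}
S.~Hubbert, E.~Porcu, C.~J. Oates, and M.~Girolami. Sobolev spaces, kernels and
discrepancies over hyperspheres. \emph{TMLR}, 2023.

\bibitem[Jacot et~al.(2018)]{jacot}
A.~Jacot, F.~Gabriel, and C.~Hongler. Neural tangent kernel: Convergence and
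generalization in neural networks. \emph{NeurIPS}, 2018.

\bibitem[Lee et~al.(2019)]{lee}
J.~Lee, L.~Xiao, S.~Schoenholz, Y.~Bahri, R.~Novak, J.~Sohl-Dickstein, and
J.~Pennington. Wide neural networks of any depth evolve as linear models under
gradient descent. \emph{NeurIPS}, 2019.

\bibitem[Liang and Tran-Bach(2022)]{liang}
T.~Liang and H.~Tran-Bach. Mehler's formula, branching process, and
compositional kernels of deep neural networks. \emph{Journal of the American
Statistical Association}, 117, 2022. arXiv:2004.04767.

\bibitem[Murray et~al.(2023)]{murray}
M.~Murray, H.~Jin, B.~Bowman, and G.~Mont\'ufar. Characterizing the spectrum of
the NTK via a power series expansion. \emph{ICLR}, 2023. arXiv:2211.07844.

\bibitem[Panigrahi et~al.(2020)]{panigrahi}
A.~Panigrahi, A.~Shetty, and N.~Goyal. Effect of activation functions on the
training of overparametrized neural nets. \emph{ICLR}, 2020.

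\bibitem[Szeg{\H o}(1975)]{szego}
G.~Szeg{\H o}. \emph{Orthogonal Polynomials}. American Mathematical Society, 4th
edition, 1975.

\bibitem[Yang(2020)]{yang}
G.~Yang. Tensor programs II: Neural tangent kernel for any architecture.
arXiv:2006.14548, 2020.
\end{thebibliography}

\appendix

\section{OVERVIEW AND NOTATION}\label{app:notation}

We prove four lemmas and combine them in Appendix~\ref{app:proof}.
Appendix~\ref{app:ext} is not needed for Theorem~\ref{thm:main}.

\begin{definition}[Nonnegative series and their tails]
Let $\calA$ be the set of power series $f=\sum_{n\ge0}f_nt^n$ with $f_n\ge0$ and
$f(1)<\infty$. We write $f\succeq g$ if $f-g\in\calA$. For $x\ge0$ and
$r\in\{0,1\}$, let
\[
\tau_f(x):=\sum_{n\ge x}f_n,\qquad \tau_f^r(x):=\sum_{n\ge x,\ n\equiv r}f_n .
\]
We call $f$ \emph{mixed} if neither $f^{[0]}$ nor $f^{[1]}$ is zero.
\end{definition}

The set $\calA$ is closed under sums, products, and compositions $g\circ G$ with
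$G(1)=1$. It therefore contains all functions in \eqref{eq:rec}. The symbols
$\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that do not depend on
$x$, $n$ or $l$. Estimates in $x$ are meant for all $x\ge1$.

Suppose that $\tau_f(x)\lesssim x^{-\gamma}$, and that $k,\gamma>0$ are
distinct. Writing $\min\{n,x\}^k=\int_0^{\min\{n,x\}}ky^{k-1}\,dy$ gives the
truncated moment bound
\begin{equation}\label{eq:moment}
\sum_nf_n\min\{1,n/x\}^k=kx^{-k}\int_0^xy^{k-1}\tau_f(y)\,dy
\lesssim x^{-\min\{k,\gamma\}} .
\end{equation}

\section{TAIL BEHAVIOR}

\begin{lemma}[Products]\label{lem:prod}
For $f,g\in\calA$ and $r\in\{0,1\}$,
\begin{gather*}
f(1)\tau_g(x)\le\tau_{fg}(x)\le f(1)\tau_g(x/2)+g(1)\tau_f(x/2),\\
\tau^r_{fg}(x)\ge\min\{f^{[0]}(1),f^{[1]}(1)\}\,\tau_g(x).
\end{gather*}
\end{lemma}

\begin{proof}
We have $\tau_{fg}(x)=\sum_{i+n\ge x}f_ig_n$. The condition $i+n\ge x$ follows
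from $n\ge x$ and implies $\max\{i,n\}\ge x/2$. This gives the first line. The
second follows from
$\tau_{fg}^r(x)\ge\sum_{n\ge x}g_n\sum_{i\equiv r-n}f_i$.
\end{proof}

\begin{lemma}[Compositions]\label{lem:comp}
Let $f,G\in\calA$, where $G$ is nonconstant and $G(1)=1$.
\begin{enumerate}[(a)]
\item If $\tau_G(x)\lesssim x^{-\theta}$ and $\tau_f(x)\lesssim x^{-\gamma}$ for
non-integers $\theta,\gamma>0$, then
$\tau_{f\circ G}(x)\lesssim x^{-\min\{\theta,\gamma,\theta\gamma\}}$.
\item There is $C\ge1$ such that $\tau_{f\circ G}(x)\ge\frac12\tau_f(Cx)$ for
all $x\ge1$.
\item If $\tau_G(x)>0$, then $\tau_{f\circ G}(x)\ge\frac12\tau_f(1/\tau_G(x))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X_1,X_2,\dots$ be independent $\N_0$-valued random variables with
generating function $G$. Then $S_n:=X_1+\dots+X_n$ has generating function
$G^n$, so
\begin{equation}\label{eq:randomsum}
\tau_{f\circ G}(x)=\sum_nf_n\,\Prob(S_n\ge x).
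\end{equation}

(a) Let $k:=\lceil\theta\rceil$ and $Y_i:=\min\{1,X_i/x\}$. By
\eqref{eq:moment}, $\E Y_i^k\lesssim x^{-\theta}$, and $\E Y_i^e\lesssim x^{-e}$
for $e=1,\dots,k-1$. Expand $(Y_1+\dots+Y_n)^k$ into $n^k$ products. Of these,
$n$ have the form $Y_i^k$. Every other product involves only powers below $k$,
so by independence its expectation is $\lesssim x^{-k}$. Since $S_n\ge x$
implies $Y_1+\dots+Y_n\ge1$, we obtain
$\Prob(S_n\ge x)\lesssim nx^{-\theta}+(n/x)^k$. A probability is also at most
one, hence
\[
\Prob(S_n\ge x)\lesssim\min\{1,n/x^\theta\}+\min\{1,n/x\}^k .
\]
By \eqref{eq:randomsum} and \eqref{eq:moment},
$\tau_{f\circ G}(x)\lesssim x^{-\theta\min\{1,\gamma\}}+x^{-\min\{k,\gamma\}}$.
As $k>\theta$, the claim follows.

(b) Let $\varepsilon:=\Prob(X_1\ge1)>0$. The weak law of large numbers for the
indicators of $\{X_i\ge1\}$ gives an $n_0$ with
$\Prob(S_n\ge\varepsilon n/2)\ge\frac12$ for all $n\ge n_0$. Take
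$C:=\max\{n_0,2/\varepsilon\}$ and keep the terms $n\ge Cx$ in
\eqref{eq:randomsum}.

(c) For $n\ge1/\tau_G(x)$, we have
$\Prob(S_n\ge x)\ge\Prob(\max_{i\le n}X_i\ge x)=1-(1-\tau_G(x))^n
\ge1-\exp(-1)\ge\frac12$. Keep these terms in \eqref{eq:randomsum}.
\end{proof}

\section{DUAL ACTIVATIONS}

\begin{lemma}[Tails of dual activations]\label{lem:dual}
Let $\psi$ be admissible with smoothness $s$, and let $k\in\N_0$ with $k\le s$.
Then $\tau_{\widehat\psi}(x)\lesssim x^{-k-1/2}$. If $k=s$, then
$\tau_{\widehat\psi}(x)\asymp x^{-s-1/2}$.
\end{lemma}

\begin{proof}
The standard Gaussian density $\rho$ satisfies
$(h_{n-1}\rho)'=-\sqrt n\,h_n\rho$. Integration by parts on the two half-lines
gives, for $n\ge1$,
\begin{equation}\label{eq:ibp}
\sqrt n\,a_n(\psi)=\Delta_0(\psi)\rho(0)h_{n-1}(0)+a_{n-1}(\psi').
\end{equation}
We have $h_n(0)=0$ for odd $n$, and
$h_n(0)^2=2^{-n}\binom n{n/2}\asymp(n+1)^{-1/2}$ for even $n$. Since
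$\psi'\in L_2(\calN(0,1))$, the right-hand side of \eqref{eq:ibp} is bounded.
The Hermite coefficients of every admissible function are therefore
$O(n^{-1/2})$.

Now apply \eqref{eq:ibp} successively to $\psi,\psi',\dots,\psi^{(k)}$. Only the
last of these functions can jump, so for $n>k$,
\begin{equation}\label{eq:iterated}
\sqrt{n(n-1)\cdots(n-k)}\;a_n(\psi)
=\Delta_k(\psi)\rho(0)h_{n-k-1}(0)+a_{n-k-1}(\psi^{(k+1)}).
\end{equation}
The last term is $O(n^{-1/2})$. Hence $a_n(\psi)^2\lesssim n^{-k-3/2}$ for
$n\ge1$. If $k=s$, then $\Delta_k(\psi)\ne0$, and the reverse inequality holds
for all large $n\equiv s+1$. Summing over $n\ge x$ proves both claims.
\end{proof}

\section{NEURAL KERNELS}\label{app:kernels}

\subsection{Eigenvalue decay}

\begin{lemma}[From tails to eigenvalues]\label{lem:eig}
Let $f\in\calA$, $r\in\{0,1\}$ and $\gamma>0$. The eigenvalues $\mu_l$ of
$f(\langle z,z'\rangle)$ with $l\equiv r$ depend only on $f^{[r]}$, and they
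have the following properties.
\begin{enumerate}[(a)]
\item $\mu_l>0$ if and only if $\tau_f^r(l)>0$.
\item If $\tau_f^r(x)\lesssim x^{-\gamma}$, then
$\mu_l\lesssim(l+1)^{-d-2\gamma}$.
\item If $\tau_f^r(x)\asymp x^{-\gamma}$, then $\mu_l\asymp(l+1)^{-d-2\gamma}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By uniform convergence, $\mu_l=\sum_nf_n\lambda_{n,l}$, where $\lambda_{n,l}$ is
the corresponding eigenvalue of $\langle z,z'\rangle^n$.

\textbf{Step 1: Monomials.} Let $Y$ be a homogeneous harmonic polynomial of
degree $l$, let $z\in\Sd$, and let $Z\sim\calN(0,I_{d+1})$. Completing the
square and using the mean value property of $Y$, we get for $u\in\R$
\[
\E\big[e^{u\langle z,Z\rangle}Y(Z)\big]=e^{u^2/2}\,\E\,Y(Z+uz)
=e^{u^2/2}u^l\,Y(z).
\]
In polar coordinates, the coefficient of $u^n$ on the left is
$\E[|Z|^{n+l}]\,\lambda_{n,l}Y(z)/n!$. So $\lambda_{n,l}=0$ unless $n=l+2i$ with
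$i\in\N_0$. For such $n$, the coefficient on the right is $Y(z)/(2^ii!)$, and
$\E[|Z|^{n+l}]=2^{l+i}\Gamma(\nu+l+i)/\Gamma(\nu)$ with $\nu:=(d+1)/2$. Thus
\[
\lambda_{n,l}=B_{n,l}\,\frac{\Gamma(\nu)\,(l+i)!}{\Gamma(\nu+l+i)}
\asymp B_{n,l}\,(n+1)^{-(d-1)/2},
\qquad B_{n,l}:=2^{-n}\binom n{(n+l)/2},
\]
where we used Stirling's formula and $n/2\le l+i\le n$. This proves (a) and the
dependence on $f^{[r]}$ alone. It also settles (b) and (c) for $l=0$, so assume
$l\ge1$ from now on.

\textbf{Step 2: Binomial estimate.} Let $n\ge l$ and $n\equiv l\equiv r$. The
central term satisfies $B_{n,r}\asymp n^{-1/2}$. For $j=r,r+2,\dots,l-2$ and
$v_j:=(j+1)/(n+1)$, the ratio
\[
\frac{B_{n,j+2}}{B_{n,j}}=\frac{1-v_j}{1+v_j}\in(0,1)
\]
lies between $1-2v_j$ and $e^{-2v_j}$. Multiplying these ratios gives
$1-\eta\le B_{n,l}/B_{n,r}\le e^{-\eta}$, where
$\eta:=\sum_j2v_j=(l^2-r)/(2n+2)$. Consequently,
\begin{equation}\label{eq:lambda}
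\lambda_{n,l}\lesssim n^{-d/2}e^{-l^2/(4n)},
\qquad\text{and}\qquad
\lambda_{n,l}\gtrsim n^{-d/2}\quad\text{if }n\ge l^2 .
\end{equation}

\textbf{Step 3: Summation.} Fix $k>\gamma$. Uniformly in $y>0$, we have
$y^{d/2}e^{-y/4}\lesssim\min\{1,1/y\}^k$. With $y=l^2/n$, the first bound in
\eqref{eq:lambda} gives $\lambda_{n,l}\lesssim l^{-d}\min\{1,n/l^2\}^k$. Now (b)
follows from \eqref{eq:moment}, applied to $f^{[r]}$ with $x=l^2$.

Under the hypothesis of (c), a sufficiently large constant $A$ satisfies
$\tau_f^r(x)-\tau_f^r(Ax)\gtrsim x^{-\gamma}$. Keeping the terms with
$l^2\le n<Al^2$ and using the second bound in \eqref{eq:lambda}, we obtain
$\mu_l\gtrsim l^{-d}\,l^{-2\gamma}$.
\end{proof}

\subsection{Proof of the main theorem}\label{app:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\act$ is constant, then $\kappa_L$ is a positive constant and
$\calH\cong\calP_0$, as claimed. So let $\act$ be nonconstant. Then all $g_j$,
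and by induction all $G_j$, are nonconstant. Rescaling the argument of a
function changes neither its smoothness, nor its parity, nor its degree. In the
NTK case, $\act$ is continuous and $\act'$ has smoothness $s-1$.

\medskip
\textbf{Step 1: Symmetries without bias.} Let $b=0$. This forces $b_K=0$ for
either kernel, so $G_1(t)=t$ and $\alpha_1=w$. Hence $\kappa_2=wg_1$ for the
NNGP, and $\kappa_2=wg_1+w^2t\dot g_1$ for the NTK. Taking duals commutes with
taking even and odd parts, and $(\act^{[r]})'=(\act')^{[1-r]}$. Therefore
$\kappa_2^{[r]}$ is the two-layer kernel of $\act^{[r]}$. By
Lemma~\ref{lem:eig}, this proves the assertion in case iii).

If $\act$ is odd, then all $g_j$ are odd and all $\dot g_j$ are even, so all
$G_j$ and $\kappa_j$ are odd by \eqref{eq:rec}. If $\act$ is even, then $G_2$
and $\kappa_2$ are even, and \eqref{eq:rec} preserves this. In case ii),
$\kappa_L$ thus has the parity of $\act$, and the eigenvalues of the other
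parity vanish. Call $r\in\{0,1\}$ \emph{active} if we are in case i), or if we
are in case ii) and $r$ is the parity of $\act$. It remains to study the $\mu_l$
whose index has an active parity.

\medskip
\textbf{Step 2: One lower bound for all active parities.} Define
\[
u_j(t):=\begin{cases}(g_j(t)-g_j(0))/t&\text{for the NNGP,}\\
\dot g_j(t)&\text{for the NTK,}\end{cases}
\qquad q_j:=u_j\circ G_j .
\]
These are nonzero elements of $\calA$. Dropping terms in \eqref{eq:rec} gives
\begin{equation}\label{eq:factor}
\kappa_{j+1}\succeq c_j\,\kappa_j\,q_j ,
\end{equation}
with $c_j=w/\alpha_j$ for the NNGP and $c_j=w$ for the NTK. In particular, if
$\kappa_j$ is mixed, then so is $\kappa_{j+1}$. In case i), either $b>0$ and
$\kappa_1$ is mixed, or $b=0$, $L\ge3$ and $\kappa_2\succeq wg_1$ is mixed.
Either way, $\kappa_{L-1}$ is mixed. In case ii),
$\tau^r_{\kappa_L}=\tau_{\kappa_L}$ for the active $r$. In both cases,
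\eqref{eq:factor} and Lemma~\ref{lem:prod} yield
\begin{equation}\label{eq:sandwich}
\tau_{q_{L-1}}(x)\lesssim\tau^r_{\kappa_L}(x)\le\tau_{\kappa_L}(x)
\qquad\text{for every active }r.
\end{equation}

\medskip
\textbf{Step 3: Continuous activations.} Let $k$ be an integer with
$1\le k\le s$. By Lemma~\ref{lem:dual},
$\tau_{g_j}(x)\lesssim x^{-k-1/2}$ and $\tau_{\dot g_j}(x)\lesssim x^{-k+1/2}$.
Starting from the polynomial $G_1$, apply Lemma~\ref{lem:comp}(a) inductively
with $\theta=\gamma=k+1/2$. This bounds the tails of all $g_j\circ G_j$ and
$G_j$ by a multiple of $x^{-k-1/2}$. Applying it with $\theta=k+1/2$ and
$\gamma=k-1/2$ then gives $\tau_{\dot g_j\circ G_j}(x)\lesssim x^{-k+1/2}$. By
\eqref{eq:rec}, Lemma~\ref{lem:prod} and induction,
\begin{equation}\label{eq:upper}
\tau_{K_L}(x)\lesssim x^{-k-1/2},\qquad \tau_{T_L}(x)\lesssim x^{-k+1/2}.
\end{equation}

Suppose that $1\le s<\infty$. With $k=s$, \eqref{eq:upper} reads
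$\tau_{\kappa_L}(x)\lesssim x^{-\beta}$. The tail $\tau_{u_j}(x)$ equals
$\tau_{g_j}(x+1)$ for the NNGP and $\tau_{\dot g_j}(x)$ for the NTK, so it is
$\gtrsim x^{-\beta}$ by Lemma~\ref{lem:dual}. Lemma~\ref{lem:comp}(b) gives
$\tau_{q_{L-1}}(x)\gtrsim x^{-\beta}$. By \eqref{eq:sandwich} and
Lemma~\ref{lem:eig}(c), $\mu_l\asymp(l+1)^{-d-2\beta}$ for all $l$ of active
parity. This is assertion a).

Suppose that $s=\infty$ and that $\act$ is not a polynomial. Then
\eqref{eq:upper} holds for every $k$, so $\calH\subset H^p(\Sd)$ for every $p$
by Lemma~\ref{lem:eig}(b). Moreover, $u_{L-1}$ is not a polynomial, so
$\tau_{q_{L-1}}$ never vanishes by Lemma~\ref{lem:comp}(b). By
\eqref{eq:sandwich} and Lemma~\ref{lem:eig}(a), $\mu_l>0$ for all $l$ of active
parity. This is assertion b).

\medskip
\textbf{Step 4: Discontinuous activations.} Let $s=0$, so we are in the NNGP
case and $\tau_{g_j}(x)\asymp\tau_{u_j}(x)\asymp x^{-1/2}$. We show by induction
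on $j\ge1$ that
\[
\tau_{G_{j+1}}(x)\lesssim x^{-2^{-j}}\lesssim\tau_{q_j}(x).
\]
For $j=1$, use Lemma~\ref{lem:comp}(a) with $\theta=3/2$ and $\gamma=1/2$, and
Lemma~\ref{lem:comp}(b). In the step from $j$ to $j+1$, the first bound is
Lemma~\ref{lem:comp}(a) with $\theta=2^{-j}$ and $\gamma=1/2$. The second
follows from
\[
\tau_{q_{j+1}}(x)\gtrsim\tau_{G_{j+1}}(x)^{1/2}\gtrsim\tau_{q_j}(x)^{1/2},
\]
where we used Lemma~\ref{lem:comp}(c), and then \eqref{eq:factor} with
Lemma~\ref{lem:prod}. For $j=L-1$, \eqref{eq:sandwich} and
Lemma~\ref{lem:eig}(c) give assertion a) with $\beta=2^{1-L}$.

\medskip
\textbf{Step 5: Polynomial activations.} Let $\deg\act=m\ge1$. Then
$\deg g_j=m$ and $\deg\dot g_j=m-1$, so $\deg G_j=\deg\kappa_j=m^{j-1}$ by
\eqref{eq:rec}. By Lemma~\ref{lem:eig}(a), an eigenvalue $\mu_l$ with
$l\equiv r$ is positive if and only if $l\le\deg\kappa_L^{[r]}$. This proves
assertion c) in case ii).

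For case i), define the gap of a nonzero polynomial $f\in\calA$ by
$\gap f:=|\deg f^{[0]}-\deg f^{[1]}|$, with $\deg0=-\infty$. If $f$ is mixed,
then $\gap f\le\deg f$. Furthermore,
\[
\gap(fg)=\min\{\gap f,\gap g\}.
\]
Indeed, there is no cancellation, and a product of two monomials differs in
parity from the leading term of $fg$ exactly when one of the two, but not both,
differs in parity from the leading term of its polynomial.

We claim that $\gap\kappa_{j+1}=\gap\kappa_j$ whenever $\kappa_j$ is mixed. Put
$D:=m^{j-1}$. Since $b_K>0$ implies $b_T>0$, \eqref{eq:rec} shows that every
exponent occurring in $G_j$ also occurs in $\kappa_j$. Hence
$\gap G_j\ge\gap\kappa_j$. Again by \eqref{eq:rec}, $\kappa_{j+1}$ is a positive
combination of $G_j^m$ and $\kappa_jG_j^{m-1}$, plus a remainder in $\calA$ of
degree at most $mD-D$. The combination has degree $mD$ and its gap equals
$\gap\kappa_j\le D$. The remainder therefore raises the degree of neither
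parity part, which proves the claim.

If $b>0$, it follows that $\gap\kappa_L=\gap\kappa_1=1$, so
$\calH\cong\calP_M$. If $b=0$, Step~1 shows that
$\deg\kappa_2^{[r]}=\deg\act^{[r]}$. Then $\gap\kappa_L=\gap\kappa_2=\delta$,
which is \eqref{eq:corrected}.
\end{proof}

\section{NON-SMOOTHNESS AWAY FROM ZERO}\label{app:ext}

\begin{proof}[Proof of Proposition~\ref{prop:ext}]
The enlarged class of functions is still closed under rescaling,
differentiation, and taking even and odd parts. It therefore suffices to prove
Lemma~\ref{lem:dual} for it. We use the classical asymptotic formula
\citep[Section~8.22]{szego}, which in our normalization states that for fixed
$z\in\R$ and $n\to\infty$,
\[
h_n(z)=\Big(\frac2{\pi n}\Big)^{1/4}e^{z^2/4}
\Big(\cos\big(z\sqrt n-n\pi/2\big)+o(1)\Big).
\]
In \eqref{eq:ibp} and \eqref{eq:iterated}, the boundary term at zero becomes a
finite sum of the same terms at the non-smooth points $z$. As before, all
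Hermite coefficients are $O(n^{-1/2})$. Hence \eqref{eq:iterated} gives
\[
R_n:=n^{k/2+3/4}a_{n+k+1}(\psi)
=\operatorname{Re}\big(\mathrm i^{-n}Q(\sqrt n)\big)+o(1),
\qquad Q(y):=\sum_zc_ze^{\mathrm izy},
\]
where $c_z$ is a positive multiple of the jump of $\psi^{(k)}$ at $z$. Since $Q$
is bounded, the upper bound of Lemma~\ref{lem:dual} follows.

Let $k=s$, so that some $c_z$ is nonzero. Since
$Q(\sqrt{n+1})-Q(\sqrt n)\to0$, we have
$R_n^2+R_{n+1}^2=|Q(\sqrt n)|^2+o(1)$. For fixed $\omega\ne0$,
\[
\sum_{N\le n<2N}e^{\mathrm i\omega\sqrt n}
=\int_{\sqrt N}^{\sqrt{2N}}2y\,e^{\mathrm i\omega y}\,dy+O(\sqrt N)=O(\sqrt N).
\]
Expanding $|Q|^2$, we see that the average of $R_n^2+R_{n+1}^2$ over
$N\le n<2N$ tends to $\sum_zc_z^2>0$. Thus
$\tau_{\widehat\psi}(N)\gtrsim N\cdot N^{-s-3/2}$ for large $N$. As the tail is
nonincreasing, this is the required lower bound.
\end{proof}

\end{document}
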